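\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\check H}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the dimension of solution sets of relaxed one-sided Lipschitz inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the dimension of the solution set of a relaxed one-sided Lipschitz inclusion with negative constant. For continuous mappings on $\R^d$, its covering dimension equals the largest dimension of an image at a solution, and it has the same local homology as the images. For upper semicontinuous mappings on Hilbert spaces, we prove the corresponding upper bound for the cohomological dimension. Examples show that the analogous bounds for Hausdorff dimension and volume are false.
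\end{abstract}

{\bf Key words:} relaxed one-sided Lipschitz property, algebraic inclusion, covering dimension, local homology.

{\bf AMS(MOS) subject classifications:} 47H04, 49J53, 55M10.

\section{Introduction}

Relaxed one-sided Lipschitz (ROSL) mappings were introduced by Donchev \cite{D96} in the study of differential inclusions. If the constant $l$ of such a mapping $F$ is negative, the algebraic inclusion $\bar y\in F(x)$ is solvable under mild continuity assumptions \cite{D02,D04}. Balls containing a solution were found by Beyn and Rieger \cite{BR10,BR15} in finite dimensions and by Rieger and Weth \cite{RW} in Hilbert spaces.

Unlike a strongly monotone inclusion, an ROSL inclusion usually has many solutions. Rieger and Weth \cite[Section 5]{RW} bound the size of the solution set by the size of the images at the solutions:
\begin{equation}\label{diam}
\diam F^{-1}(\bar y)\le\frac1{|l|}\sup_{x\in F^{-1}(\bar y)}\diam F(x).
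\end{equation}
Eberhard, Mordukhovich and Rieger \cite{EMR} later represented $F^{-1}(\bar y)$ as an intersection of unions of balls, and they pointed out how little is known about its topology.

Estimate \eqref{diam} suggests a question that does not seem to have been asked. \emph{Which other notions of size pass from the images to the solution set? In particular, if the images have $k$ degrees of freedom, is the solution set $k$-dimensional?}

Lower bounds for the dimension of solution sets are a classical application of degree theory, see \cite{SR,DG} for multivalued fixed point problems and \cite{FMP} for nonlinear equations. Upper bounds normally come from an implicit function theorem or from a Lipschitz parameterization, and neither is at our disposal here. The ROSL property does show that through every solution with a $k$-dimensional image there passes an affine subspace of codimension $k$ that contains no other solution. This is not enough, since spheres of every dimension have this property with $k=1$.

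\medskip

We prove that every continuous ROSL mapping on $\R^d$ with negative constant and convex compact images satisfies
\[
\dim F^{-1}(\bar y)=\max_{x\in F^{-1}(\bar y)}\dim F(x),
\]
where $\dim$ is the covering dimension. The idea is that a point leaves the solution set when it is moved along a normal of its own image, and that thin images have enough normals to move entire cycles in this way. Section \ref{sec:pre} collects the tools. In Section \ref{sec:hilbert}, we prove the upper bound for upper semicontinuous mappings on Hilbert spaces, where it is a statement on cohomological dimension if the space is infinite-dimensional. Section \ref{sec:formula} contains the exact formula. There we also compute the local homology of the solution set, and we show that the inclusion remains solvable when the images are replaced by their relative interiors. The examples in Section \ref{sec:examples} show that the diameter in \eqref{diam} can be replaced neither by Hausdorff dimension nor by volume.

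\section{Preliminaries}\label{sec:pre}

Let $V$ be a separable real Hilbert space, possibly finite-dimensional, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $\CC(V)$ for its nonempty convex compact subsets, and
\[
e(M,M'):=\sup_{x\in M}\dist(x,M'),\qquad B(M,r):=\{x\in V:\dist(x,M)\le r\},
\]
with $B(\emptyset,r)=\emptyset$. The covering dimension of $C\in\CC(V)$ is the dimension of its affine hull, and $\ri C$ denotes its relative interior.

\begin{definition}
Let $F:V\to\CC(V)$.
\begin{itemize}
\item[a)] $F$ is upper semicontinuous (usc) if $x_n\to x$ implies $e(F(x_n),F(x))\to0$. It is continuous if, in addition, $e(F(x),F(x_n))\to0$.
\item[b)] $F$ is $l$-ROSL if for all $x,x'\in V$ and $y\in F(x)$ there is $y'\in F(x')$ with $\langle y'-y,x'-x\rangle\le l|x'-x|^2$.
\end{itemize}
\end{definition}

We work with the support function $h(x,v):=\max_{y\in F(x)}\langle y,v\rangle$. It is sublinear in $v$, and it is jointly upper semicontinuous or continuous when $F$ is. Taking maximizers shows that $F$ is $l$-ROSL if and only if
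\begin{equation}\label{ray}
h(x+v,v)\le h(x,v)+l|v|^2\qquad\text{for all }x,v\in V.
\end{equation}

If $l<0$, the inclusion $\bar y\in F(x)$ is equivalent to $0\in|l|^{-1}(F(x)-\bar y)$. In the lemmas and proofs of Sections \ref{sec:pre}--\ref{sec:formula}, we therefore assume that $F$ is usc, that $l=-1$ and that $\bar y=0$. The solution set
\[
S=\{x\in V:h(x,v)\ge0\text{ for all }v\in V\}
\]
is then closed, and \eqref{ray} gives
\begin{equation}\label{flower}
|z-p|^2\le h(p,z-p)\qquad\text{for all }z\in S,\ p\in V.
\end{equation}
For a finite-dimensional subspace $L\subset V$, the set of Galerkin solutions is
\[
S_L:=\{p\in L:h(p,v)\ge0\text{ for all }v\in L\}.
\]
Inequality \eqref{flower} also holds for $z\in S_L$ and $p\in L$.

\begin{lemma}\label{field}
There is a continuous map $u:L\setminus S_L\to L$ with $|u(p)|=1$ and $h(p,u(p))<0$ for all $p$.
\end{lemma}

\begin{proof}
Every $p\in L\setminus S_L$ admits some $v\in L$ with $h(\cdot,v)<0$ near $p$. Combine these vectors by a partition of unity. By sublinearity, the resulting field $\tilde u$ satisfies $h(p,\tilde u(p))<0$. Hence it has no zeros and can be normalized.
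\end{proof}

\begin{lemma}\label{cone}
If a closed convex cone $N\subset\R^n$ is not a linear subspace, then the set of its unit vectors is contractible.
\end{lemma}

\begin{proof}
Choose $v\in N$ with $-v\notin N$. The segments from the unit vectors of $N$ to $v$ avoid the origin and can be normalized.
\end{proof}

We write $H_i$ for singular homology and $\cH^i$ for \v Cech cohomology, with integer coefficients unless stated otherwise. The following facts are standard, see \cite[Sections 6.2, 6.6 and 6.9]{Sp} for the first three and \cite[Section 1]{Dr} for the last.

\begin{itemize}
\item[(T1)] \emph{Alexander duality.} For compact sets $X'\subset X\subset\R^n$, there is an isomorphism $\cH^j(X,X')\cong H_{n-j}(\R^n\setminus X',\R^n\setminus X)$, which is natural with respect to inclusions.
\item[(T2)] \emph{Tautness.} The \v Cech cohomology of a closed pair in a metric space is the direct limit of that of its neighborhoods.
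\item[(T3)] \emph{Vietoris--Begle theorem.} Let $q:X\to Y$ be a closed continuous surjection of metric spaces, and let $G$ be an abelian group. If the reduced cohomology of all fibers with coefficients in $G$ vanishes in degrees less than $m$, then $q^*:\cH^i(Y;G)\to\cH^i(X;G)$ is bijective for $i<m$ and injective for $i=m$.
\item[(T4)] \emph{Alexandroff's theorem.} The cohomological dimension of a compact metric space $X$ satisfies $\dim_\Z X\le k$ if and only if $\cH^{k+1}(X,A)=0$ for all closed $A\subset X$. If $\dim X<\infty$, then $\dim X=\dim_\Z X$.
\end{itemize}

From now on, $G:=\mathbb Q/\Z$. For pairs of open subsets of $\R^n$ and for compact polyhedral pairs, $\cH^i(\cdot\,;G)$ is naturally isomorphic to $\operatorname{Hom}(H_i(\cdot),G)$. Homomorphisms into $G$ separate the points of any abelian group. Thus a homology group of such a pair, or a map induced in homology, vanishes whenever its counterpart in $\cH^i(\cdot\,;G)$ does.

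\section{A dimension bound in Hilbert spaces}\label{sec:hilbert}

As in \eqref{diam}, the dimension of the images is restricted at the solutions only.

\begin{theorem}\label{upper}
Let $F:V\to\CC(V)$ be usc and $l$-ROSL with $l<0$. Let $\bar y\in V$, and let $k\ge0$ be an integer such that $\dim F(x)\le k$ for all $x\in S:=F^{-1}(\bar y)$. Then $S$ is compact and
\[
\dim_\Z S\le k.
\]
In particular, $\dim S\le k$ whenever $\dim S$ is finite, for instance if $V=\R^d$.
\end{theorem}

Following \cite{RW}, we pass to finite dimensions by a Galerkin approximation. Let $V_n$ be the span of the first $n$ vectors of an orthonormal basis, with $V_n=V$ if the basis is exhausted, and let $P_n$ be the orthogonal projection onto $V_n$.

\begin{lemma}\label{galerkin}
The set $S$ is compact, and each neighborhood of $S$ contains $S_{V_n}$ for all large $n$.
\end{lemma}

\begin{proof}
Let $p_n\in S_{V_n}$ along a subsequence. By \eqref{flower} with $p=0$, these points are bounded, so we may assume that $p_n\rightharpoonup z$. For $x_n:=P_nz$, we obtain
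\[
|p_n-x_n|^2\le h(x_n,p_n-x_n)\le h(z,p_n-x_n)+e(F(x_n),F(z))\,|p_n-x_n|.
\]
The right-hand side tends to zero, because $F(z)$ is compact and $p_n-x_n\rightharpoonup0$. Hence $p_n\to z$. Upper semicontinuity gives $h(z,v)\ge0$ for all $v\in\bigcup_nV_n$, so that $z\in S$. This proves the second assertion. The same estimate with $p_n\in S$ and $x_n:=z$ proves the first.
\end{proof}

The normal spaces of the images may jump. The next lemma replaces them by a family of almost normal spaces with closed graph.

\begin{lemma}\label{normal}
Under the assumptions of Theorem \ref{upper}, let $\delta>0$. There are an open set $O\supset S$ on which $F$ is bounded and subspaces $N_0(p)\subset V$, $p\in O$, of codimension at most $k$ such that the graph of $N_0$ is closed in $O\times V$ and
\[
h(p,v)\le\tfrac\delta2|v|\qquad\text{for all }p\in O,\ v\in N_0(p).
\]
\end{lemma}

\begin{proof}
Let $\eta:=\delta/(2\sqrt{k+1})$. For $z\in S$, let $\Pi_z$ be the orthogonal projection onto $\spn F(z)$. Its rank is at most $k$, because $0\in F(z)$. For all $p$ in an open neighborhood $O_z$ of $z$, we have $F(p)\subset B(F(z),\eta)$, and hence $|y-\Pi_zy|\le\eta$ for $y\in F(p)$. Let $O$ be the union of finitely many sets $O_{z_i}$ covering $S$. With a subordinate partition of unity $(\lambda_i)$ on $O$, set
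\[
Q(p):=\sum_i\lambda_i(p)\Pi_{z_i}.
\]
Then $Q$ is norm continuous, $0\le Q(p)\le I$, $\operatorname{tr}Q(p)\le k$, and
\[
\langle(I-Q(p))y,y\rangle\le\eta^2\qquad\text{for all }y\in F(p).
\]
Let $N_0(p)$ be the spectral subspace of $Q(p)$ for the interval $[0,\frac k{k+1}]$. By the trace bound, at most $k$ eigenvalues exceed $\frac k{k+1}$. The graph is closed, because $N_0(p)=\ker\varphi(Q(p))$ for the continuous function $\varphi(t)=\max\{t-\frac k{k+1},0\}$. Finally, every $v\in N_0(p)$ has the form $(I-Q(p))^{1/2}w$ with $|w|\le\sqrt{k+1}\,|v|$. Therefore $\langle y,v\rangle\le\eta|w|\le\frac\delta2|v|$ for all $y\in F(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Compactness was shown in Lemma \ref{galerkin}, and we may assume that $S\ne\emptyset$ and $k<\dim V$. Let $A\subset S$ be closed and $\alpha\in\cH^{k+1}(S,A)$. By (T4), we have to show that $\alpha=0$.

\medskip
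\emph{Step 1: Reduction to a cycle in finite dimensions.}
By (T2), there is $\delta>0$ such that $\alpha$ is the restriction of a class $\beta$ on the pair $(B(S,2\delta),B(A,2\delta))$. Take $O$ and $N_0$ from Lemma \ref{normal}, and let $M$ be a bound for $F$ on $O$. Choose $\rho\in(0,\delta)$ with $B(S,3\rho)\subset O$, and write $r(p):=\dist(p,S)$. By Lemma \ref{galerkin}, we can fix $L=V_n$ and $P=P_n$ such that $m:=\dim L-k-1\ge0$ and
\begin{equation}\label{choice}
S_L\subset\{r<\rho\},\qquad\eps:=\max_{z\in S}|z-Pz|<\rho,\qquad M\eps<\tfrac12\rho^2.
\end{equation}
The compact sets $Y:=L\cap B(S,2\rho)$ and $Y':=Y\cap B(A,2\delta)$ satisfy
\[
(PS,PA)\subset(Y,Y')\subset(B(S,2\delta),B(A,2\delta)).
\]
As a map from $(S,A)$ into the last pair, $P$ is linearly homotopic to the inclusion, so that $\alpha=P^*\beta$. It therefore suffices to show that the restriction $\cH^{k+1}(Y,Y')\to\cH^{k+1}(PS,PA)$ vanishes. By (T1), this map can be identified with
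\begin{equation}\label{map}
H_m(L\setminus Y',L\setminus Y)\to H_m(L\setminus PA,L\setminus PS).
\end{equation}
By excision, every class on the left comes from a compact polyhedral pair $(K,K')$ in $L$ with
\[
K\subset\{r<3\rho\}\setminus Y',\qquad K'\subset\{r>2\rho\}.
\]
We fix such a pair and show that the inclusion $\iota:(K,K')\to(L\setminus PA,L\setminus PS)$ vanishes on $H_m$.

\medskip
\emph{Step 2: Admissible directions.}
Let $u$ be the field from Lemma \ref{field}. By \eqref{choice}, it is defined wherever $r\ge\rho$. For $p\in K$, put $N_1(p):=N_0(p)\cap L$, and if $r(p)\ge\rho$, put $N_2(p):=\{v\in N_1(p):\langle v,u(p)\rangle\ge0\}$. Define convex cones by
\[
N(p):=\begin{cases}
N_1(p),&r(p)\le\rho,\\
N_2(p),&\rho<r(p)<2\rho,\\
N_2(p)+\R_+u(p),&r(p)=2\rho,\\
\R_+u(p),&r(p)>2\rho.
\end{cases}
\]
For $v\in N_2(p)$ and $t\ge0$, we have $|v+tu(p)|^2\ge|v|^2+t^2$. It follows that
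\begin{equation}\label{small}
h(p,v)\le\tfrac\delta2|v|\qquad\text{for all }p\in K,\ v\in N(p),
\end{equation}
and that each of the four formulas has closed graph. On the interfaces $r=\rho$ and $r=2\rho$, the cone $N(p)$ contains the cones given by both adjacent formulas. Hence
\[
\cN:=\{(p,v):p\in K,\ v\in N(p),\ |v|=1\}
\]
is compact. Let $q:\cN\to K$ be the projection and $\cN':=q^{-1}(K')$.

Each cone $N(p)$ either equals the subspace $N_1(p)$, whose dimension is at least $m+1$, or it is not a subspace. By Lemma \ref{cone}, the fibers of $q$ are spheres of dimension at least $m$ or contractible. Moreover, $q:\cN'\to K'$ is a homeomorphism. Thus (T3) and the four lemma show that
\begin{equation}\label{inj}
q^*:\cH^m(K,K';G)\to\cH^m(\cN,\cN';G)\quad\text{is injective.}
\end{equation}

\emph{Step 3: Moving the cycle off $PS$.}
For $(p,v)\in\cN$ and $t\in[0,\delta]$, let $\Psi_t(p,v):=p+tv$. If $p+tv=Pz$ for some $z\in S$, then $z-p=tv+(z-Pz)$ is an orthogonal sum, and \eqref{flower} yields
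\begin{equation}\label{hit}
\max\{t^2,r(p)^2\}\le|z-p|^2\le t\,h(p,v)+M\eps.
\end{equation}
For $t=\delta$, this contradicts \eqref{choice} and \eqref{small}. Hence $\Psi_\delta(\cN)\subset L\setminus PS$.

If $r(p)>2\rho$, then $v=u(p)$ and $h(p,v)<0$, so \eqref{hit} is impossible for every $t$. If $r(p)\le2\rho$, then $p\in Y\setminus Y'$, so that $\dist(p+tv,A)>\delta>\eps$ and $p+tv\notin PA$. Therefore $\Psi$ is a homotopy of maps of pairs
\[
(\cN,\cN')\to(L\setminus PA,L\setminus PS).
\]
It starts at $\iota\circ q$ and ends at a map with values in $L\setminus PS$. Thus $q^*\iota^*=0$. By \eqref{inj}, the map $\iota^*$ vanishes on $\cH^m(\cdot\,;G)$, and so $\iota_*$ vanishes on $H_m(K,K')$. Hence \eqref{map} is zero.
\end{proof}

\begin{remark}{\rm
(i) The inequality can be strict. Let $F(x)=-x-x/|x|$ for $x\in\R^d\setminus\{0\}$, and let $F(0)$ be the unit ball. Then $F$ is usc and $(-1)$-ROSL, and $F^{-1}(0)=\{0\}$.

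(ii) In an infinite-dimensional space, Theorem \ref{upper} shows that $\dim S$ is at most $k$ or infinite, and that every finite-dimensional compact subset of $S$ has dimension at most $k$. The proof does not exclude $\dim S=\infty$.}
\end{remark}

\section{A dimension formula for continuous mappings}\label{sec:formula}

For a closed set $X\subset\R^d$ and $x\in X$, the local homology groups are
\[
\mathcal H_j(X,x):=\varinjlim_W\cH^{d-j}(W,W\setminus X),
\]
where $W$ runs through the open balls about $x$. They are the stalks of the Borel--Moore homology sheaves of $X$, so they do not depend on the embedding, see \cite[Chapter V]{Br}. For a convex compact set $C$, the group $\mathcal H_j(C,y)$ is $\Z$ if $y\in\ri C$ and $j=\dim C$, and it is zero otherwise.

\begin{theorem}\label{formula}
Let $F:\R^d\to\CC(\R^d)$ be continuous and $l$-ROSL with $l<0$. Let $\bar y\in\R^d$ and $S:=F^{-1}(\bar y)$.
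\begin{itemize}
\item[a)] For every open set $U\subset\R^d$ that meets $S$,
\[
\dim(S\cap U)=\max_{x\in S\cap U}\dim F(x).
\]
\item[b)] The points $x$ with $\bar y\in\ri F(x)$ are dense in $S$.
\item[c)] For all $x\in S$ and all $j$, we have $\mathcal H_j(S,x)\cong\mathcal H_j(F(x),\bar y)$.
\end{itemize}
\end{theorem}

Continuity allows us to use exact normals. For open $W\subset\R^d$, let
\[
\cN_W:=\{(p,v)\in W\times\R^d:|v|=1,\ h(p,v)\le0\}.
\]
Since $h$ is continuous, the projection $q:\cN_W\to W$ is proper. Its fibers are
\begin{equation}\label{fibers}
\begin{cases}
\text{spheres of dimension }d-\dim F(p)-1&\text{if }0\in\ri F(p),\\
\text{contractible}&\text{if }0\notin\ri F(p),
\end{cases}
\end{equation}
where the sphere of dimension $-1$ is empty. Indeed, in the first case, the cone $\{v:h(p,v)\le0\}$ is the orthogonal complement of $\spn F(p)$. In the second case, proper separation \cite[Theorem 11.3]{Ro} provides $v$ with $h(p,v)\le0<h(p,-v)$, and Lemma \ref{cone} applies.

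\begin{lemma}\label{equiv}
Let $u$ be the field from Lemma \ref{field} with $L=\R^d$. For every open set $W$, the map $\hat u:W\setminus S\to\cN_W$, $p\mapsto(p,u(p))$, is a homotopy equivalence.
\end{lemma}

\begin{proof}
Let $\cN_W^-$ be the part of $\cN_W$ on which $h<0$. It projects onto $W\setminus S$. By sublinearity, the normalized segments from $v$ to $u(p)$ define a deformation retraction of $\cN_W^-$ onto the graph of $u$.

Now let $\tau(p):=\frac12\min\{1,\dist(p,\R^d\setminus W)\}$. By \eqref{ray}, the homotopy
\[
(p,v)\mapsto(p+t\tau(p)v,v),\qquad t\in[0,1],
\]
preserves both $\cN_W$ and $\cN_W^-$, and at $t=1$ it maps $\cN_W$ into $\cN_W^-$. So the inclusion $\cN_W^-\subset\cN_W$ is a homotopy equivalence as well.
\end{proof}

The lower bound follows from a degree argument of the classical kind mentioned in the introduction.

\begin{lemma}\label{lower}
If $0\in\ri F(x)$, then $\dim(S\cap U)\ge\dim F(x)$ for every neighborhood $U$ of $x$.
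\end{lemma}

\begin{proof}
We may assume that $x=0$ and $k:=\dim F(0)\ge1$. Let $\Pi$ be the orthogonal projection onto $E:=\spn F(0)$. Choose $y_0,\dots,y_k\in F(0)$ spanning a $k$-simplex with $0$ in its relative interior, and let $f_i(p)$ be the point of $F(p)$ nearest to $y_i$. The maps $f_i$ are continuous. For small $p$, the barycentric coordinates $\lambda_i(p)$ of $0$ with respect to the points $\Pi f_i(p)$ are therefore positive and continuous, and
\[
f(p):=\sum_i\lambda_i(p)f_i(p)\in F(p)\cap E^\perp.
\]
For $b\in E^\perp$, inequality \eqref{ray} gives $\langle f(b),b\rangle\le-|b|^2$. Hence we can choose first $r>0$ and then $r'>0$ so small that
\[
D:=\{a+b:a\in E,\ |a|\le r',\ b\in E^\perp,\ |b|\le r\}
\]
lies in $U$ and in the domain of $f$, and that $\langle f(a+b),b\rangle<0$ on the part of $D$ where $|b|=r$.

The compact set $X:=\{p\in D:f(p)=0\}$ is contained in $S\cap U$. Suppose that $\dim X<k$, and let $D':=\{p\in D:|\Pi p|=r'\}$. By \cite[Theorem VI.4]{HW}, the restriction of $\Pi$ to $X\cap D'$ extends to a map from $X$ into the sphere of radius $r'$ in $E$. By Tietze's theorem, there is then a continuous map $g:D\to E$ that equals $\Pi$ on $D'$ and has no zero on $X$. Consequently, $g-f$ has no zero in $D$.

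On the other hand, the linear homotopy from $g-f$ to the identity has no zero on $\partial D$. Indeed, its $E$-component equals $a$ where $|a|=r'$, and its $E^\perp$-component has positive scalar product with $b$ where $|b|=r$. So $g-f$ has Brouwer degree one, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
\emph{Statements a) and b):}
Let $U$ be an open set that meets $S$, and put
\[
k:=\max\{\dim F(p):p\in U,\ 0\in\ri F(p)\},
\]
with $k:=-1$ if there is no such point. We claim that $k\ge0$ and $\dim(S\cap U)\le k$. We may assume that $m:=d-k-1\ge0$.

Let $W\subset U$ be open. By \eqref{fibers}, fact (T3) applies to $q:\cN_W\to W$. Since $q\circ\hat u$ is the inclusion, Lemma \ref{equiv} shows that $\cH^i(W;G)\to\cH^i(W\setminus S;G)$ is bijective for $i<m$ and injective for $i=m$. Hence $\cH^i(W,W\setminus S;G)=0$, and therefore $H_i(W,W\setminus S)=0$, for all $i\le m$.

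Let $A_0:=S\setminus U$, and let $A$ be a closed set with $A_0\subset A\subset S$. With $W:=U\setminus A$, fact (T1) and excision give
\[
\cH^j(S,A)\cong H_{d-j}(W,W\setminus S)=0\qquad\text{for all }j\ge k+1.
\]
For compact sets $X'\subset X\subset S\cap U$, the exact sequence of the triple $(S,A_0\cup X,A_0\cup X')$ contains
\[
\cH^{k+1}(S,A_0\cup X')\to\cH^{k+1}(X,X')\to\cH^{k+2}(S,A_0\cup X),
\]
so the middle group vanishes. If $k=-1$, this is false for a single point $X$ and $X'=\emptyset$. Thus $k\ge0$, which proves b). By (T4), every compact subset of $S\cap U$ has dimension at most $k$, and the countable sum theorem \cite[Theorem III.2]{HW} proves the claim.

Together with Lemma \ref{lower}, we obtain $\dim(S\cap U)=k$. Since $F$ is continuous, the function $x\mapsto\dim F(x)$ is lower semicontinuous. By b), it is at most $k$ on a dense subset of $S\cap U$, and hence on all of $S\cap U$. This proves a).

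\medskip
\emph{Statement c):}
Let $\tilde H^i$ denote reduced \v Cech cohomology, with $\tilde H^{-1}(\emptyset)=\Z$. For open balls $W$ about $x$, Lemma \ref{equiv} yields isomorphisms
\[
\cH^{d-j}(W,W\setminus S)\cong\tilde H^{d-j-1}(W\setminus S)\cong\tilde H^{d-j-1}(\cN_W),
\]
which commute with restriction to smaller balls. As $q$ is proper, the sets $\cN_W$ form a neighborhood base of the fiber $q^{-1}(x)$ in $\cN_{\R^d}$. Hence (T2) gives
\[
\mathcal H_j(S,x)\cong\tilde H^{d-j-1}(q^{-1}(x)).
\]
By \eqref{fibers}, this group is $\Z$ if $0\in\ri F(x)$ and $j=\dim F(x)$, and it is zero otherwise.
\end{proof}

Statement c) rules out branching. For example, $S$ cannot look near any point like three arcs with a common endpoint, because there $\mathcal H_1=\Z^2$. Statements a) and b) add the following to the known solvability theory.

\begin{corollary}
Let $F$ be as in Theorem \ref{formula}, and let $\bar y\in\R^d$.
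\begin{itemize}
\item[a)] The inclusion $\bar y\in\ri F(x)$ has a solution.
\item[b)] A solution $x$ of $\bar y\in F(x)$ is isolated if and only if $F(x)=\{\bar y\}$. In this case, it is the only solution.
\end{itemize}
\end{corollary}

\begin{proof}
Every usc and $l$-ROSL mapping $\R^d\to\CC(\R^d)$ with $l<0$ is onto \cite[Theorem 3.1]{BR15}, so a) follows from Theorem \ref{formula} b). If $x$ is isolated, then $\dim F(x)=0$ by Theorem \ref{formula} a). Conversely, if $F(x)=\{\bar y\}$, then \eqref{flower} with $p=x$ shows that $S=\{x\}$.
\end{proof}

\begin{remark}\label{lip}{\rm
If $F$ is Lipschitz, then $S$ also has finite $k$-dimensional Hausdorff measure for $k=\dim S$. To see this, normalize $l=-1$ and $\bar y=0$, and let $\lambda$ be the Lipschitz constant. For $z,z'\in S$, write $z'-z=a+b$ with $a=\Pi_z(z'-z)$, where $\Pi_z$ projects orthogonally onto $\spn F(z)$. Then
\[
0\le h(z',b)\le h(z+b,b)+\lambda|a||b|\le-|b|^2+\lambda|a||b|,
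\]
so that $|z'-z|\le(1+\lambda)|\Pi_z(z'-z)|$. Split $S$ into finitely many parts on which $\Pi_z$ varies by less than $1/(2+2\lambda)$. Each part then has a bi-Lipschitz projection into $\R^k$.}
\end{remark}

\section{Examples}\label{sec:examples}

In both examples, we construct $T=-F$ and denote its support function by $h_T$. By \eqref{ray}, the mapping $F$ is $(-c)$-ROSL if $t\mapsto h_T(x+tv,v)-ct$ is nondecreasing for every $x$ and every unit vector $v$.

\subsection{Hausdorff dimension}

Remark \ref{lip} does not extend to continuous mappings, even if the images have the same dimension on the whole space.

\begin{proposition}\label{hausdorff}
Let $k\ge4$ and $k\le D<\frac32(k-1)$. There are $d$ and a continuous $(-\frac14)$-ROSL mapping $F:\R^d\to\CC(\R^d)$ with $\dim F(x)=k$ for all $x$ such that the Hausdorff dimension of $F^{-1}(0)$ exceeds $D$.
\end{proposition}

\begin{proof}
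Let $m:=k-1$, choose an integer $\nu\ge1$ with $3m\nu/(2\nu+4)>D$, and set
\[
n:=m\nu,\qquad a:=2^{\nu+1},\qquad b:=2^{(2\nu+4)/3}.
\]
Then $b\ge4$ and $2a^2/b^3=\frac12$. Fix a smooth function $\chi:\R^{m+n}\to[0,1]$ that equals one on $[-1,1]^{m+n}$ and has compact support in $(-2,2)^{m+n}$. Put $\Lambda:=2\sqrt n\,\|\nabla\chi\|_\infty\ge1$, and choose $R>0$ with $R^2\ge4\sqrt n\,\Lambda^3$.

\medskip
\emph{Step 1: A function with a large zero set.}
Divide $[-1,1]^m$ into $2^n$ congruent cubes $c_e+[-\frac2a,\frac2a]^m$, indexed by the letters $e\in\{0,1\}^n$. For finite words $\omega$ in these letters, define $(p_\omega,w_\omega)\in\R^m\times\R^n$ recursively. The empty word corresponds to the origin, and if $\omega$ has length $j$, then
\[
p_{\omega e}:=p_\omega+Ra^{-j}c_e,\qquad w_{\omega e}:=w_\omega+b^{-j-1}e.
\]
For $\omega$ of length $j$, let
\begin{align*}
Q_\omega(t)&:=\{(p,w):|p-p_\omega|_\infty<tRa^{-j},\ |w-w_\omega|_\infty<t\Lambda b^{-j}\},\\
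\chi_\omega(p,w)&:=\chi\bigl(a^j(p-p_\omega)/R,\ b^j(w-w_\omega)/\Lambda\bigr).
\end{align*}
The boxes $Q_{\omega e}(2)$, $e\in\{0,1\}^n$, are pairwise disjoint. They lie in $Q_\omega(1)$, because $1+2\Lambda\le b\Lambda$. Hence at each point at most one of the functions $\chi_\omega$ has nonzero gradient. Writing $\omega_j$ for the $j$-th letter of $\omega$, we set
\[
\Phi_J:=\sum_{j=1}^J\sum_{|\omega|=j}b^{-j}\omega_j\chi_\omega.
\]
These smooth maps converge uniformly to a map $\Phi:\R^{m+n}\to\R^n$. At a point where $\nabla\chi_\omega\ne0$ for a word of length $j$, they satisfy
\begin{equation}\label{deriv}
\|D_w\Phi_J\|\le\tfrac12,\qquad\|D_p\Phi_J\|\le\tfrac{\Lambda}{2R}(a/b)^j,
\end{equation}
and elsewhere $D\Phi_J=0$.

Every infinite word determines a limit point $(p,w)$ with $p\in[-R,R]^m$ and $w=\sum_jb^{-j}\omega_j$. At this point, the functions $\chi_\omega$ belonging to its initial segments equal one, and all others vanish. So $\Phi(p,w)=w$ on the set $\Gamma$ of these limit points. The projection of $\Gamma$ to $\R^n$ is a self-similar set with $2^n$ separated pieces of ratio $1/b$. By \cite{Hu}, its Hausdorff dimension is $n\log2/\log b=3m\nu/(2\nu+4)>D$.

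\medskip
\emph{Step 2: A monotone correction.}
Let $C_j\subset\R$ be the union of the $2^j$ closed intervals of radius $2\Lambda b^{-j}$ about the points $\sum_{i=1}^j\eps_ib^{-i}$ with $\eps_i\in\{0,1\}$. The function
\[
\kappa:=\frac{\Lambda^2}{R^2}\sum_{j\ge1}(a/b)^{2j}\,\mathbf 1_{C_j}
\]
satisfies $\int\kappa\le4\Lambda^3R^{-2}\sum_{j\ge1}2^{-j}\le n^{-1/2}$. Hence $\theta_i(w):=\int_0^{w_i}\kappa$ defines a continuous map $\theta:\R^n\to\R^n$ with $|\theta|\le1$. On the support of $\chi_\omega$ with $|\omega|=j$, all coordinates $w_i$ lie in $C_j$. So \eqref{deriv} implies
\begin{equation}\label{kappa}
\kappa(w_i)\ge4\|D_p\Phi_J(p,w)\|^2\qquad\text{for all }i,\ J\text{ and }(p,w).
\end{equation}

\emph{Step 3: The mapping.}
For $x=(p,s,w)\in\R^m\times\R\times\R^n$, let $T(x)$ consist of the points
\[
\bigl(p+\xi+\xi',\ s+\tau,\ w-\Phi(p,w)+\tau\theta(w)\bigr)
\]
with $\xi\in\R^m$, $|\xi|^2+(\tau-1)^2\le1$ and $\xi'\in[-R,R]^m$. This mapping is continuous, and its images are convex compact sets of dimension $m+1=k$. Taking $\xi=0$, $\tau=0$ and $\xi'=-p$ shows that $0\in T(p,0,w)$ for all $(p,w)\in\Gamma$. Thus the Hausdorff dimension of $T^{-1}(0)$ exceeds $D$.

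It remains to check the ROSL property. For a unit vector $v=(v_1,v_2,v_3)$ and $\gamma:=v_2+\langle\theta(w),v_3\rangle$, we have
\[
h_T(x,v)=\langle x,v\rangle-\langle\Phi(p,w),v_3\rangle+R\|v_1\|_{\ell^1}+\gamma+\sqrt{|v_1|^2+\gamma^2}.
\]
By continuity and uniform convergence, we may assume that $v_1\ne0$ and replace $\Phi$ by $\Phi_J$. Then $h_T(\cdot,v)$ is locally absolutely continuous along lines. Since $|v_1|^2+\gamma^2\le2$, the derivative of the last two terms with respect to $\gamma$ is
\[
1+\frac{\gamma}{\sqrt{|v_1|^2+\gamma^2}}\ge\frac{|v_1|^2}{2(|v_1|^2+\gamma^2)}\ge\frac{|v_1|^2}4.
\]
At almost every point of a line with direction $v$, the derivative of $\gamma$ is at least $4\|D_p\Phi_J\|^2|v_3|^2$ by \eqref{kappa}. With $\zeta:=\|D_p\Phi_J\|\,|v_1|\,|v_3|$, we conclude from \eqref{deriv} that, for almost every $t$,
\[
\frac d{dt}h_T(x+tv,v)\ge1-\tfrac12|v_3|^2-\zeta+\zeta^2\ge\tfrac14.\qedhere
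\]
\end{proof}

\subsection{Volume}

Scaling suggests that $\vol F^{-1}(\bar y)\le C_d|l|^{-d}\sup_x\vol F(x)$, and for $F(x)=lx+C$ with a fixed convex body $C$, this holds with $C_d=1$. In general, there is no such constant.

\begin{proposition}\label{volume}
Let $d\ge4$ and $C>0$. There is a Lipschitz continuous $(-\frac12)$-ROSL mapping $F:\R^d\to\CC(\R^d)$ all of whose images have the same volume $\mu>0$ such that $\vol F^{-1}(0)>C\mu$.
\end{proposition}

\begin{proof}
Let $n:=d-1$, $\eps\in(0,\frac12)$ and $\psi(t):=\max\{1-t,\eps\}$. For $x\in\R^n$, let $E(x)$ be the ellipsoid with support function
\[
h_E(x,v):=\sqrt{\langle x,v\rangle^2+\psi(|x|^2)|v|^2}.
\]
For $|x|^2<1-\eps$, this expression is familiar from the Klein model of hyperbolic space. Its derivative with respect to $x$ in the direction $v$ is
\[
\bigl(1+\psi'(|x|^2)\bigr)\,|v|^2\,\frac{\langle x,v\rangle}{h_E(x,v)}.
\]
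It vanishes for $|x|^2<1-\eps$ and is at least $-|v|^2$ for $|x|^2>1-\eps$. Let $c$ be a nondecreasing Lipschitz function that equals $1$ on $[0,1-2\eps]$ and $2$ on $[1-\eps,\infty)$. The same derivative of $c(|x|^2)\langle x,v\rangle$ is at least $c(|x|^2)|v|^2$. Hence that of the support function of $T_0(x):=c(|x|^2)x+E(x)$ is at least $|v|^2$.

With $\omega_n$ the volume of the unit ball, we have
\[
\vol E(x)=\omega_n\sqrt{|x|^2+\psi(|x|^2)}\;\psi(|x|^2)^{(n-1)/2}.
\]
The reciprocal of this function is Lipschitz, so $\eta(x):=\mu/(2\vol E(x))$ is $1$-Lipschitz for small $\mu>0$. Define
\[
T(x,s):=T_0(x)\times[s-\eta(x),s+\eta(x)],\qquad(x,s)\in\R^n\times\R.
\]
This mapping is Lipschitz, and all its images have volume $\mu$. Along a unit vector $(v,v')$, the function $h_T(\cdot,(v,v'))$ grows at a rate of at least $|v|^2+|v'|^2-|v||v'|\ge\frac12$.

Since $-x\in E(x)$, we have $0\in T(x,s)$ whenever $|x|^2\le1-2\eps$ and $|s|\le\eta(x)$. Therefore
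\[
\vol T^{-1}(0)\ge\frac\mu{\omega_n}\int_{|x|^2\le1-2\eps}(1-|x|^2)^{-(n-1)/2}\,dx.
\]
As $n\ge3$, the integral tends to infinity for $\eps\to0$.
\end{proof}

Propositions \ref{hausdorff} and \ref{volume} require $k\ge4$ and $d\ge4$, respectively. We have not determined the smallest values for which such examples exist.

\end{document}
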